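\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{A Short Proof of Covariance Convergence for\\ Mirror Natural Evolution Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evolution strategies try to learn the curvature of an objective from function values alone.
For their algorithm \texttt{MiNES} on a quadratic objective, Ye and Zhang showed that the inverse covariance matrix approaches the projected Hessian with mean squared error $O(1/k)$.
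We give a short, self-contained proof of this theorem with a smaller constant.
One use of non-expansiveness shows that the error, multiplied by the number of steps, obeys the recursion of a martingale, with an inequality between norms in place of equality.
The theorem then follows in the same way as the variance formula for a sample mean.
Combined with the Gaussian logarithmic Sobolev inequality, the same recursion gives all higher moments and a high probability bound.
\end{abstract}

\section{Introduction}

An evolution strategy minimizes a function by sampling points from a Gaussian distribution and adjusting the mean and covariance according to the values it observes.
The best known examples are \texttt{CMA-ES} \citep{hansen} and \texttt{NES} \citep{wierstra}.
Their success on ill-conditioned problems is usually attributed to the covariance taking the shape of the inverse Hessian.

\citet{ye2019} made this quantitative for a variant called \texttt{MiNES}.
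Their main result, Theorem~5 of their paper, concerns a quadratic function with Hessian $H$.
It bounds by an explicit multiple of $1/k$ the mean squared distance from the inverse covariance $\Sigma_k^{-1}$ to the feasible matrix $P$ nearest to $H$.
Their Theorem~7 is a high probability counterpart.

Our aim is to derive both rates from one inequality.
If $D_k=k(\Sigma_{k+1}^{-1}-P)$ and $Z_k$ is the centered sampling noise at step $k$, then on every sample path
\[
\norm{D_k}\le\norm{D_{k-1}+Z_k},\qquad D_0=0 .
\]
Thus each step raises $\EE\norm{D_k}^2$ by at most the variance of $Z_k$.

\paragraph{More Related Literature.}
\citet{akimoto} proved that the covariance becomes proportional to $H^{-1}$ when exact natural gradients are used.
\citet{glasmachers} proved such convergence for a strategy that estimates the Hessian from samples.
\citet{ye2023} is a later treatment of \texttt{MiNES}, which reports the rate $1/k$ up to logarithmic factors; our comparisons and theorem numbers refer to the 2019 paper.
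The recent preprint arXiv:2612.39859 extends the regularized objective of \texttt{MiNES} to elliptical distributions, but analyzes Euclidean gradient steps.

The mean-square argument of Ye and Zhang is the standard one for projected stochastic gradient descent \citep{nemirovski,rakhlin}.
The tools we use in its place are also known.
Writing the target as a fixed point of the noiseless step is customary for proximal methods, and the closest argument we know is Proposition~4.5 of \citet{rosasco}.
Replacing an induction by a weighted telescoping sum is familiar from \citet{lacoste}.
For higher moments we use the method of \citet{aida}, recalled in \citet[Section~4]{bobkov}, and we add squared $L^q$ norms step by step, as \citet{rio} does for martingales.
Tail bounds for stochastic approximation are derived from moments in, for example, \citet{durmus}.

\paragraph{Contribution.}
\begin{enumerate}
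\item We observe that for \texttt{MiNES} the fixed point comparison cancels the drift exactly. This proves the main theorem of Ye and Zhang in full from two short lemmas (Theorem~\ref{thm:main}). Convexity of the objective is not needed.
\item From the same inequality we obtain a high probability bound, without Orlicz norms or martingale concentration (Theorem~\ref{thm:hp}). Our constant is a single term of theirs, once a misprint in that term is corrected.
\end{enumerate}

\noindent\textbf{Organization.}
Section~\ref{sec:background} lists the textbook facts we need.
Section~\ref{sec:mines} writes \texttt{MiNES} as a projected running average.
Section~\ref{sec:conv} states the results and compares the proofs, and Section~\ref{sec:conclusion} concludes.
The theorems are proved in the appendix.
The whole proof of the main theorem consists of Lemma~\ref{lem:Y} and Appendix~\ref{app:main}.

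\section{Background and Preliminaries}\label{sec:background}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\norm{\cdot}_\op$ for the spectral norm.
For a random scalar, vector or matrix $W$, let $\norm{W}_{L^q}=(\EE\norm{W}^q)^{1/q}$.

\paragraph{The Constraint Set.}
Fix $0<\tau\le\zeta$ and let
\[
\cS'=\{X\in\RR^{d\times d}: X=X^\top,\ \tau I\preceq X\preceq\zeta I\}.
\]
This set is closed and convex, so the nearest point map $\Pi$ onto it is non-expansive: $\norm{\Pi(A)-\Pi(B)}\le\norm{A-B}$.
The difference of two members of $\cS'$ has all its eigenvalues in $[\tau-\zeta,\zeta-\tau]$. Hence
\begin{equation}\label{eq:diam}
\norm{X-X'}^2\le\Delta:=d(\zeta-\tau)^2\qquad\text{for }X,X'\in\cS'.
\end{equation}

\paragraph{Gaussian Moments.}
Let $u\sim N(0,I_d)$ and $r=\norm{u}^2$. For a symmetric matrix $A$ and an integer $j\ge1$,
\begin{equation}\label{eq:gauss}
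\EE\big[(u^\top Au)(uu^\top-I)\big]=2A,\qquad \EE\, r^j=d(d+2)\cdots(d+2j-2).
\end{equation}
The first formula follows from $\EE[u_au_bu_cu_e]=\delta_{ab}\delta_{ce}+\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc}$.
The second gives the moments of the $\chi^2_d$ distribution.

\section{Mirror Natural Evolution Strategies}\label{sec:mines}

Throughout, $f$ is a quadratic function on $\RR^d$ whose Hessian $H$ satisfies $\norm{H}_\op\le L$.
As in the theorems of \citet{ye2019}, the batch size is one and the covariance step size is $1/k$.

\subsection{Algorithm Description}

The algorithm starts from a mean $\mu_1$ and a positive definite matrix $\Sigma_1$, and has a smoothing parameter $\alpha>0$.
At step $k$ it draws a fresh $u_k\sim N(0,I_d)$, evaluates $f_k^\pm=f(\mu_k\pm\alpha\Sigma_k^{1/2}u_k)$, and sets
\begin{align*}
\mu_{k+1}&=\mu_k-\eta_1\frac{f_k^+-f_k^-}{2\alpha}\,\Sigma_k^{1/2}u_k,\\
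\tilde G_k&=\frac{f_k^++f_k^--2f(\mu_k)}{2\alpha^2}\,\Sigma_k^{-1/2}(u_ku_k^\top-I)\Sigma_k^{-1/2}-\Sigma_k^{-1},\\
\Sigma_{k+1}^{-1}&=\Pi\big(\Sigma_k^{-1}+\tfrac1k\tilde G_k\big).
\end{align*}

\subsection{The Covariance Update as a Running Average}

Put $X_k=\Sigma_k^{-1}$. For positive definite $X$, define
\[
Y(X,u)=\tfrac12\,(u^\top Au)\,X^{1/2}(uu^\top-I)X^{1/2},\qquad\text{where } A=X^{-1/2}HX^{-1/2}.
\]
A quadratic satisfies $f(\mu+v)+f(\mu-v)-2f(\mu)=v^\top Hv$.
So $\tilde G_k=Y_k-X_k$ with $Y_k=Y(X_k,u_k)$, and
\begin{equation}\label{eq:avg}
X_{k+1}=\Pi\Big(\frac{(k-1)X_k+Y_k}{k}\Big).
\end{equation}
The quantities $\mu_k$, $\alpha$ and $\eta_1$ play no further role.
The next lemma describes the matrices being averaged.
Its variance computation is that of Ye and Zhang, which we repeat in full.

\begin{lemma}\label{lem:Y}
Let $C=L\zeta/\tau$ and $V=\frac{C^2}{4}(d^4+11d^3+34d^2+32d)$. For every $X\in\cS'$,
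\[
\EE\,Y(X,u)=H\qquad\text{and}\qquad\EE\norm{Y(X,u)-H}^2\le V .
\]
\end{lemma}
\begin{proof}
By Eqn.~\eqref{eq:gauss}, $\EE\,Y=X^{1/2}AX^{1/2}=H$.
Since $\norm{A}_\op\le L/\tau$ and $\norm{X}_\op\le\zeta$, we have $\norm{Y}\le\frac C2\,r\,\|uu^\top-I\|$.
Also $\|uu^\top-I\|^2=r^2-2r+d$. Therefore
\[
\EE\norm{Y-H}^2\le\EE\norm{Y}^2\le\frac{C^2}4\,\EE[r^4-2r^3+dr^2]
\overset{\eqref{eq:gauss}}{=}\frac{C^2}4\,d(d+2)(d^2+9d+16)=V.\qedhere
\]
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Convergence in Mean Square}

The constant in Theorem~5 of \citet{ye2019} is, in our notation,
\[
M=V+2d\zeta^2+\norm{H}^2 .
\]

\begin{theorem}\label{thm:main}
For every positive definite $\Sigma_1$ and every $k\ge2$,
\begin{equation}\label{eq:main}
\EE\norm{\Sigma_k^{-1}-\Pi(H)}^2\le\frac{V+2d(\zeta-\tau)^2}{k}\le\frac Mk .
\end{equation}
If $\Sigma_1^{-1}\in\cS'$, then Eqn.~\eqref{eq:main} also holds for $k=1$, and for $k\ge2$ its left side is at most $V/(k-1)$.
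\end{theorem}

\begin{remark}
Ye and Zhang state the bound $\max\{\norm{\Sigma_1-H}^2,M\}/k$, and their proof uses a feasible start, $\Sigma_1^{-1}\in\cS'$.
For such a start, Theorem~\ref{thm:main} implies their bound for all $k\ge1$.
For any other start it implies their bound for all $k\ge2$, while at $k=1$ the left side is just the initial error.
\end{remark}

When $H$ is feasible we have $\Pi(H)=H$. The identity $\Sigma_k-H^{-1}=\Sigma_k(H-\Sigma_k^{-1})H^{-1}$ then transfers the rate to the covariance itself.

\begin{corollary}
If $f$ is $\sigma$-strongly convex, $\tau\le\sigma$ and $\zeta\ge L$, then for $k\ge2$,
\[
\EE\norm{\Sigma_k^{-1}-H}^2\le\frac Mk\qquad\text{and}\qquad\EE\norm{\Sigma_k-H^{-1}}^2\le\frac{M}{\tau^2\sigma^2k}.
\]
\end{corollary}

\subsection{Convergence with High Probability}

\begin{theorem}\label{thm:hp}
Let $\Sigma_1^{-1}\in\cS'$ and $R(q)=\frac{25}{24}C^2(d+\frac32q)^4$. For all real $q\ge2$ and all $k\ge2$,
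\begin{equation}\label{eq:moment}
\norm{\Sigma_k^{-1}-\Pi(H)}_{L^q}^2\le\frac{R(q)}{k-1}.
\end{equation}
If $\delta\in(0,1/2)$ and $T\ge4$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:hp}
\norm{\Sigma_k^{-1}-\Pi(H)}^2\le\frac1k\cdot\frac{L^2\zeta^2}{\tau^2}\big(2d+3\log(T/\delta)\big)^4\qquad\text{for all }2\le k\le T.
\end{equation}
When $L\ge\tau$, Eqn.~\eqref{eq:hp} holds for $k=1$ as well.
\end{theorem}

\begin{remark}\label{rem:misprint}
Theorem~7 of \citet{ye2019} asserts a bound $R'/k$ with probability $1-2\delta$.
The constant $R'$ is a sum of nonnegative terms, one of which is the constant in Eqn.~\eqref{eq:hp}.
So Theorem~\ref{thm:hp} implies that result, subject to two necessary corrections of its statement.
First, this term is printed with denominator $\tau$, although their derivation gives $\tau^2$.
For $\tau\ge1$ our bound implies the printed version too, and for small $\tau$ the printed version is false (Appendix~\ref{app:misprint}).
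Second, $k=1$ cannot be included for all $L<\tau$, because $R'$ tends to zero with $L$ and the initial error need not.
\end{remark}

\subsection{Relation to Existing Work}

Write $P=\Pi(H)$ and $e_k=\EE\norm{X_k-P}^2$.
The route of \citet{nemirovski}, \citet{rakhlin} and \citet{ye2019} compares the unprojected iterate with $P$ itself, which leaves the drift $H-X_k$ in the estimate.
One must then bound a cross term by the optimality condition at $P$, and bound the second moment of the whole update $\tilde G_k$.
The resulting recursion $e_{k+1}\le(1-2/k)e_k+M/k^2$ is solved by induction, whose first step needs separate care because $1-2/k$ is negative there.
\citet{rosasco} use the fixed point comparison, but their general setting still calls for cocoercivity and a lemma on numerical recursions.

Here we compare the unprojected iterate with $((k-1)P+H)/k$.
The difference consists only of the previous error and centered noise.
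The cross term has mean zero, only the variance enters, and the recursion is a sum.

The saving is larger for the high probability bound.
Ye and Zhang use a quasi-triangle inequality for the Orlicz $\psi_{1/2}$-norm, several estimates of that norm, a concentration theorem for heavy-tailed martingales, and a $\chi^2$ tail bound.
We repeat the mean-square proof in $L^q$, which takes one further lemma about a single Gaussian vector.

\section{Conclusion}\label{sec:conclusion}

On a quadratic function, the inverse covariance of \texttt{MiNES} is a running average of unbiased Hessian estimates, projected after each step.
The projections do not weaken the usual variance bound for an average, even when the Hessian lies outside the constraint set.
This accounts for the $1/k$ rate both in mean square and with high probability.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

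Let $P=\Pi(H)$, $Z_k=Y_k-H$ and $D_k=k(X_{k+1}-P)$, so that $D_0=0$.

\begin{lemma}\label{lem:path}
For every $k\ge1$, we have $\norm{D_k}\le\norm{D_{k-1}+Z_k}$.
\end{lemma}
\begin{proof}
The point $Q=((k-1)P+H)/k$ lies on the segment from $H$ to $P$. It projects to $P$, because for every $X\in\cS'$,
\[
\norm{Q-X}\ge\norm{H-X}-\norm{H-Q}\ge\norm{H-P}-\norm{H-Q}=\norm{Q-P}.
\]
By Eqn.~\eqref{eq:avg} and non-expansiveness,
\[
\norm{D_k}=k\norm{\Pi\Big(\frac{(k-1)X_k+Y_k}{k}\Big)-\Pi\Big(\frac{(k-1)P+H}{k}\Big)}\le\norm{(k-1)(X_k-P)+Y_k-H}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $k\ge2$ we have $X_k\in\cS'$.
By Lemma~\ref{lem:Y}, given $u_1,\dots,u_{k-1}$, the matrix $Z_k$ has mean zero and second moment at most $V$.
So Lemma~\ref{lem:path} gives
\begin{equation}\label{eq:step}
\EE\norm{D_k}^2\le\EE\norm{D_{k-1}}^2+V .
\end{equation}
Let $e_k=\EE\norm{X_k-P}^2$. By Eqn.~\eqref{eq:diam}, $\norm{D_1}^2\le\Delta$ and $e_k\le\Delta$ for $k\ge2$.
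Summing Eqn.~\eqref{eq:step} yields
\[
(k-1)^2e_k=\EE\norm{D_{k-1}}^2\le\Delta+(k-2)V\le(k-1)(V+\Delta).
\]
Hence $ke_k=(k-1)e_k+e_k\le V+2\Delta\le M$.

If $X_1\in\cS'$, then $e_1\le\Delta$, and Eqn.~\eqref{eq:step} holds for $k=1$ too.
Summing from $D_0=0$ gives $(k-1)^2e_k\le(k-1)V$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hp}}\label{app:hp}

We use the logarithmic Sobolev inequality of \citet{gross}.
If $u\sim N(0,I_d)$ and $g:\RR^d\to\RR$ is locally Lipschitz, with $g$ and $\nabla g$ of polynomial growth, then
\begin{equation}\label{eq:lsi}
\Ent(g^2):=\EE[g^2\log g^2]-\EE[g^2]\log\EE[g^2]\le2\,\EE\norm{\nabla g}^2,
\end{equation}
where all functions are evaluated at $u$.
We also note that for real $m\ge1$ and $j=\lceil m\rceil$, Eqn.~\eqref{eq:gauss} and the AM--GM inequality give
\begin{equation}\label{eq:rm}
\norm{r}_{L^m}\le\norm{r}_{L^j}\le d+j-1\le d+m .
\end{equation}

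\begin{lemma}\label{lem:Lq}
For $X\in\cS'$, a fixed matrix $D$ and $q\ge2$,
\[
\norm{D+Y(X,u)-H}_{L^q}^2\le\norm{D}^2+R(q).
\]
\end{lemma}
\begin{proof}
Let $F(u)=\norm{D+Y(X,u)-H}$, and assume $F\not\equiv0$, since otherwise there is nothing to prove.
As $F$ is the norm of a polynomial map, Eqn.~\eqref{eq:lsi} applies to $g=F^{s/2}$ for $s\ge2$.
Following \citet{aida}, we differentiate in $s$ and then use Eqn.~\eqref{eq:lsi} and H\"older's inequality:
\begin{equation}\label{eq:AS}
\frac{\mathrm d}{\mathrm ds}\norm{F}_{L^s}^2=\frac2{s^2}\norm{F}_{L^s}^{2-s}\,\Ent(F^s)
\le\norm{F}_{L^s}^{2-s}\,\EE\big[F^{s-2}\norm{\nabla F}^2\big]\le\norm{\nabla F}_{L^s}^2 .
\end{equation}
The derivative of $Y(X,\cdot)$ along a unit vector $h$ is
\[
X^{1/2}\Big[(h^\top Au)(uu^\top-I)+\tfrac12(u^\top Au)(uh^\top+hu^\top)\Big]X^{1/2}.
\]
Since $\|uu^\top-I\|\le r+\sqrt d$, it follows that $\norm{\nabla F}\le C(2r^{3/2}+\sqrt{dr})$ almost everywhere.
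Put $N=d+\frac32s$, so that $N\ge4$. By Eqn.~\eqref{eq:rm} with $m=3s/2$ and $m=s/2$,
\[
\norm{\nabla F}_{L^s}^2\le C^2(2N^{3/2}+N)^2\le\tfrac{25}4C^2N^3=\frac{\mathrm d}{\mathrm ds}R(s).
\]
By Eqn.~\eqref{eq:AS}, the function $\norm{F}_{L^s}^2-R(s)$ is therefore nonincreasing for $s\ge2$.
At $s=2$ it is at most $\norm{D}^2$, because Lemma~\ref{lem:Y} gives $\norm{F}_{L^2}^2\le\norm{D}^2+V$, and $V\le\frac14C^2(d+3)^4\le R(2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
Apply Lemma~\ref{lem:path}, then Lemma~\ref{lem:Lq} conditionally on $u_1,\dots,u_{k-1}$, and then the triangle inequality in $L^{q/2}$:
\begin{equation}\label{eq:stepq}
\norm{D_k}_{L^q}^2\le\norm{D_{k-1}+Z_k}_{L^q}^2\le\norm{\,\norm{D_{k-1}}^2+R(q)}_{L^{q/2}}\le\norm{D_{k-1}}_{L^q}^2+R(q).
\end{equation}
Summing from $D_0=0$ gives $\norm{D_k}_{L^q}^2\le kR(q)$, which is Eqn.~\eqref{eq:moment}.

Now take $q=\log(T/\delta)>\log8>2$. For each $k\ge2$, Markov's inequality gives
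\[
\PP\Big(\norm{X_k-P}^2>\frac{\mathrm e^2R(q)}{k-1}\Big)\le\mathrm e^{-q}=\frac\delta T .
\]
By a union bound, with probability at least $1-\delta$, all $2\le k\le T$ satisfy
\[
k\norm{X_k-P}^2\le2\mathrm e^2R(q)=\frac{25\,\mathrm e^2}{192}\,C^2(2d+3q)^4\le C^2(2d+3q)^4,
\]
since $25\,\mathrm e^2<185$. Finally, if $L\ge\tau$, then $\norm{X_1-P}^2\le d\zeta^2\le dC^2$, which covers $k=1$.
\end{proof}

\section{The Misprint in Remark~\ref{rem:misprint}}\label{app:misprint}

This appendix is not used in the proofs above. It shows that Theorem~7 of \citet{ye2019} cannot hold with $\tau$ in place of $\tau^2$.
All implied constants below are absolute.

Take $H=X_1=\varepsilon I$, $L=\varepsilon$, $\tau=\varepsilon/2$ and $\zeta=2\varepsilon$.
The process $X_k/\varepsilon$ does not depend on $\varepsilon$.
In the printed $R'$, the terms with the factor $L^2\zeta^2/\tau$ are proportional to $\varepsilon^3$, and the others add up to $O(\varepsilon^2d^3\log^{5/4}(T/\delta))$.
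Taking $\varepsilon$ small and rescaling, the printed statement would imply, for $\varepsilon=1$, that
\begin{equation}\label{eq:false}
T\norm{X_T-I}^2=O\big(d^3\log^{5/4}(T/\delta)\big)\quad\text{with probability at least }1-2\delta .
\end{equation}

Fix $\varepsilon=1$ and let $W_k=D_{k-1}+Z_k$.
The matrix projected at step $k$ is $I+W_k/k$, so $D_k=W_k$ whenever $\norm{W_k}\le k/2$.
By Eqn.~\eqref{eq:stepq}, $\EE\norm{W_k}^6\le(kR(6))^3$. Hence
\[
\EE\norm{W_k}^2-\EE\norm{D_k}^2\le(2/k)^4\,\EE\norm{W_k}^6=O(d^{12}/k).
\]
For $X\in\cS'$ we have $\norm{Y(X,u)}\ge\frac18r\|uu^\top-I\|$, so the computation in Lemma~\ref{lem:Y} gives $\EE\norm{Z_k}^2\ge d^4/64-d$.
Let $n=d^{12}$ with $d$ large.
Each step $k>n$ then raises $\EE\norm{D_k}^2$ by at least $d^4/65$.
Thus $S=\norm{D_{2n}}^2$ satisfies $\EE S\ge nd^4/65$, while $\EE S^2\le(2nR(4))^2=O(n^2d^8)$.

The Paley--Zygmund inequality $\PP(S\ge\frac12\EE S)\ge(\EE S)^2/(4\EE S^2)$ now shows that, for $T=2n+1$,
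\[
T\norm{X_T-I}^2\ge\frac{S}{2n}\ge\frac{d^4}{260}
\]
with probability at least an absolute constant $c>0$.
For $\delta=c/4$ and large $d$, this contradicts Eqn.~\eqref{eq:false}.

\end{document}
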